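# Learning a Graph That Changes Between Cuts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods that reconstruct a weighted graph from random cuts assume that the graph holds still while the cuts are measured. We ask what can be learned when it does not. One uniformly random cut is observed per time step, and an adversary may rewrite edge weights, by arbitrary amounts, between any two observations. We give a polynomial-time algorithm that, over any polynomial horizon, knows the current graph at all but $O(K\log p+F)$ steps. Here $p$ is the number of nodes, $K$ the number of edge changes, and $F$ the number of falsified answers. The bound is optimal, even among algorithms that choose their cuts adaptively. It assumes no spacing between changes and does not depend on the range of the weights. The main tool is a linearly convergent projected descent method that also reconstructs a changing graph stably under noise.**

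***Index Terms*—Graph sketching, dynamic sparse recovery, sub-gradient descent, linear convergence.**

## I. Introduction

Random cuts are a convenient summary of an evolving network. If two snapshots of a $p$-node graph differ in $s$ edges, the difference can be recovered from few cut values [2], [3]. Hegde [1] does this with $O(s\log p)$ cuts by projected sub-gradient descent.

These guarantees require all the cuts to be taken from the same snapshot. Suppose instead that $s$ edges appear at once, and that afterwards one more edge changes every $\Theta(\log p)$ measurements. No snapshot receives nearly enough cuts. The later changes cannot be treated as noise, since they may be much larger than the signal. Nor can they be treated as outliers, since each can alter half of all subsequent answers. Can the observer ever catch up?

We show that it can, after $O(s\log p)$ steps. Up to a constant factor, this is the bound for a graph that holds still.

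### A. Setup

Let $W_0=0,W_1,W_2,\dots$ be real-weighted simple graphs on $p\ge2$ nodes. Let $k_t$ be the number of node pairs on which $W_t$ and $W_{t-1}$ differ. At time $t$ we see an independent uniform vector $a_t\in\{\pm1\}^p$ and one number $y_t$. The answer is *true* if
$$y_t=\sum_{i<j:\ a_t(i)\ne a_t(j)}W_t(i,j),$$
and *false* otherwise. Let $o_t\in\{0,1\}$ indicate a false answer. We are told neither $k_t$ nor $o_t$. The adversary who chooses the graphs and the answers may know all the cuts in advance.

Our guarantee is expressed through a queue. For an absolute constant $C$, define the *backlog* by
$$q_0=0,\qquad q_t=\max\{0,\ q_{t-1}+Ck_t\log p+Co_t-1\}.\tag{1}$$
Each edge change adds $C\log p$ units of work, each false answer adds $C$, and each cut removes one. We prove that *whenever the backlog is zero, the current graph can be computed in polynomial time* (Theorem 1).

Summing (1) shows that the backlog is positive during at most $C(K\log p+F)$ steps, where $K=\sum k_t$ and $F=\sum o_t$. In the example above, with one change every $\lceil 2C\log p\rceil$ steps, it empties after $O(s\log p)$ steps.

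### B. Techniques

We run projected descent on whole trajectories of graphs. Such a step can be expected to make progress at most times, but not at all of them. The times at which it fails vary from one iteration to the next, and the number of iterations grows with the range of the weights. Errors at different times may therefore drift to very different scales. Three ingredients deal with this.

First, each short block of time keeps its own estimate and its own radius. The radius is halved after an apparent success and doubled otherwise. This adapts backtracking in noisy search [4] and zooming in quantized control [5].

Second, a linear program finds a trajectory with few jumps that passes near most of the estimates, however wrong the others are.

Third, we sort the blocks by radius. Dividing the error by the radii can create many jumps, but after sorting, the rescaled error is again close to a sequence with few jumps. All scales can then be treated at once, without losing a logarithm.

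### C. Tracking polynomial neural networks

As noted in [1], a two-layer network with quadratic activations computes a quadratic form of its input. Our proofs apply to any evolving polynomial of degree at most two on $\{\pm1\}^p$. The function computed by such a network can thus be tracked from one random example per step. Rewriting a neuron with $k$ inputs adds $O(k^2\log p)$ to the backlog, whatever the width of the network. Restricting to edges at a single node gives the same result for compressive sensing with random signs.

## II. Algorithm and Analysis

### A. Basics

Put $d=1+\binom p2$ and $X(a)=(1,(a(i)a(j))_{i<j})\in\{\pm1\}^d$, and write $X_t=X(a_t)$. A true answer equals $\langle X_t,z(W_t)\rangle$, where
$$z(W)=\tfrac12\Big(\sum_{i<j}W(i,j),\ (-W(i,j))_{i<j}\Big).$$
An edge change alters at most two coordinates of $z(W)$.

The coordinates of $X=X(a)$ are orthonormal for uniform $a$. Together with hypercontractivity [6, Thm. 9.21], this gives
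$$\|\langle X,h\rangle\|_{L_2}=\|h\|,\qquad \|\langle X,h\rangle\|_{L_q}\le(q-1)\|h\|\quad(q\ge2).\tag{2}$$
Norms are Euclidean unless marked otherwise.

Consider a window of $n=NL$ times, divided into $N$ consecutive *blocks* of length $L$. Write $b(t)$ for the block containing $t$. For a sequence $z=(z_1,\dots,z_N)$ in $\mathbb R^d$, its number of jumps is
$$J(z)=\sum_{b=1}^N\|z_b-z_{b-1}\|_0,\qquad z_0=0.$$
Inner products and squared norms of sequences are summed over all blocks, or over $\mathcal A$ when subscripted by a set $\mathcal A$.

Let $\mathbf 1_{I,e}$ be the sequence equal to $1$ in coordinate $e$ on the blocks in $I$, and $0$ elsewhere. Given an ordering of the blocks, a *segment* is a multiple of $\mathbf 1_{I,e}$ with $I$ an interval. In the time ordering, $z$ is a sum of at most $J(z)$ segments with disjoint supports.

Fix $\delta\in(0,1/2)$ and a positive rational $\alpha\le\sqrt\delta/2000$. Define the constants
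$$\Gamma=864,\quad M=\frac{18\Gamma^2}{\alpha},\quad \omega=\Big\lceil\log_2\frac{48\Gamma^2}{\alpha^2}\Big\rceil,\quad \gamma=\frac{\alpha^2}{13\omega\Gamma},\quad \eta=\Big(\frac{\alpha^2}{5M^3}\Big)^2.$$
Let $\varphi$ clip a real number to $[-M,M]$. For $h\in\mathbb R^d$ put
$$\theta(h)=\mathbb E|\varphi(\langle X,h\rangle)|,\qquad \mu(h)=\mathbb E\,\varphi(\langle X,h\rangle)X.$$
Then
$$\theta(h)\le1\ \text{ if }\|h\|\le1,\qquad \theta(h)\ge3\ \text{ if }\|h\|=\Gamma,\tag{3}$$
$$\|\mu(h)-h\|\le\alpha/2\ \text{ if }\|h\|\le\Gamma.\tag{4}$$
The first bound in (3) follows from (2). For the second, (2) and the Paley–Zygmund inequality give $\mathbb P(|\langle X,h\rangle|\ge\Gamma/2)\ge1/144$. For (4), Bessel's inequality and $|\varphi(x)-x|\le x^2/M$ bound the left side by $9\Gamma^2/M$.

### B. Descent with one radius per block

The window algorithm receives the cuts, the answers, a bound $R$ on the norms $\|z_b\|$ of the unknown sequence, and a noise level $\nu>0$. Put $\rho=\nu/\eta$, and let $B$ be the least positive integer with $2^B\rho\ge R$.

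Each block holds a center $u_b$ and a radius $r_b=2^{j_b}\rho$, initially $u_b=0$ and $j_b=B$. The algorithm performs $Q=\lceil4B/\delta\rceil$ rounds of four steps.

**1) Project.** Use Lemma 3 below to obtain a sequence $v$ and a set $\mathcal K$ of *kept* blocks.

**2) Take a gradient.** For each block $b$ and each $t\in b$, put
$$\sigma_t=\varphi\Big(\frac{y_t-\langle X_t,v_b\rangle}{6r_b}\Big),\qquad g_b=\frac1L\sum_{t\in b}\sigma_tX_t.$$
This is the descent direction of [1], with the sign replaced by a clipped, rescaled residual. Let $\mathcal G$ consist of the kept blocks with $\frac1L\sum_{t\in b}|\sigma_t|\le2$.

**3) Sort and fit.** Order the blocks lexicographically by $(j_b,b)$. An *atom* is a segment $\pm\gamma\lceil\sqrt{|I|}\,\rceil^{-1}\mathbf 1_{I,e}$ in this ordering. Its norm lies in $[\gamma/2,\gamma]$. Start with $D=0$, an empty list, and the active set $\mathcal A=\mathcal G$. Repeat either of the following moves while one is available.

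- If an atom $A$ has $\langle g-D,A\rangle_{\mathcal A}\ge2\gamma^2$, append it to the list and add it to $D$ on $\mathcal A$.
- If a listed atom $A$ has $\langle g-D,A\rangle_{\mathcal A}<0$, delete one copy from the list and subtract it from $D$ on $\mathcal A$.

After each move, remove from $\mathcal A$ every block with $\|D_b\|>M$. Stop in any case once the number of moves exceeds $2\Gamma^2N/\gamma^2$. This is forward–backward stagewise fitting [7], with a cap on each block.

**4) Update.** *Accept* $b$ if $b\in\mathcal A$ and $\|D_b\|\le\Gamma+1$. For an accepted block, replace $u_b$ by the point of $\frac{\rho}{2d}\mathbb Z^d$ nearest to $v_b+6r_bD_b$, and replace $r_b$ by $\max\{r_b/2,\rho\}$. For every other block, keep $u_b$ and double $r_b$.

At the end, each block has produced $Q$ centers. Output as $\hat z_b$ one that lies within $2\rho$ of more than half of them, or $0$ if none does.

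The tracker calls this algorithm on shrinking windows that end at the present time, as described in Section II-E. In running times, arithmetic on real answers has unit cost.

**Theorem 1 (Tracking).** *There are an absolute constant $C$ in (1) and an algorithm with the following property. For each time $T$, with probability at least $1-p^{-10}$ over the cuts, the statement below holds simultaneously for all evolutions with weights in $[-R,R]$ and all choices of false answers.*

*If $q_T=0$, then the algorithm, given $R$, $\varepsilon\in(0,R)$ and the observations up to time $T$, returns every weight of $W_T$ to within $\varepsilon$. Its running time is polynomial in $p$ and $\log(R/\varepsilon)$.*

Integer weights are recovered exactly by rounding. The exponent $10$ can be replaced by any constant by enlarging $C$. A union bound over a polynomial horizon then gives the guarantee in the abstract.

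**Theorem 2 (Stable reconstruction).** *There are $c\in(0,1)$ and $C_1\ge1$, depending only on $\delta$, such that for $L\ge C_1\log(pN)$ the following holds with probability at least $1-\exp(-cn)$.*

*Let $z$ be any sequence with $J(z)\le N$ and $\max_b\|z_b\|\le R$. Let $y$ be any answers satisfying $|y_t-\langle X_t,z_{b(t)}\rangle|\le\nu$ for all but $cn$ times. Then the window algorithm returns $\hat z$ with*
$$\|\hat z_b-z_b\|\le C_1\nu\quad\text{for all but }\delta N\text{ blocks.}$$
*It uses $O(\log(2+R/\nu))$ rounds of polynomial cost. The event does not depend on $z$, $y$, $R$ or $\nu$.*

For example, let an $s$-edge graph undergo $K$ changes at arbitrary times while it is measured, with $1\le s+K\le p^{O(1)}$. Take $N=\lceil2(s+K)/c\rceil$, and count all times in blocks containing a change as exceptions. Then $O((s+K)\log p)$ cuts recover a $1-\delta-c/2$ fraction of the snapshots to within a constant times the noise level. This holds even if a fraction $c/2$ of the answers are arbitrary.

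### C. Three lemmas

**Lemma 3 (Robust projection).** *Given centers $u_b$ and radii $r_b>0$, one can compute in polynomial time a sequence $v$ and a set $\mathcal K$ such that $J(v)\le4N$ and $\|v_b-u_b\|\le5r_b$ for $b\in\mathcal K$. Moreover, every $z$ with $J(z)\le N$ satisfies*
$$N-|\mathcal K|\le4\,\big|\{b:\|z_b-u_b\|>r_b\}\big|.$$

*Proof.* Let $\psi$ be the maximum of the tangents to $\tau\mapsto\tau^2$ at $0,1/d,\dots,1$. On $[0,1]$ we have $\tau^2-1/(4d^2)\le\psi(\tau)\le\tau^2$.

Introduce variables $x_{b,e},\beta_b\ge0$ and $\tau_{b,e}\in[0,1]$, and set $u_0,r_0,\beta_0,\tau_{0,e}$ to zero. Minimize $\sum_b\beta_b$ subject to $\sum_{b,e}x_{b,e}\le N$, to $\sum_e\psi(\tau_{b,e})\le1$ for each $b$, and to
$$\frac{r_{b'}\tau_{b',e}+r_b\tau_{b,e}}{|u_{b'}(e)-u_b(e)|}+\beta_{b'}+\beta_b+\sum_{b'<i\le b}x_{i,e}\ge1\tag{5}$$
whenever $0\le b'<b\le N$ and $u_{b'}(e)\ne u_b(e)$. With one auxiliary variable for each $\psi(\tau_{b,e})$, this is a linear program of polynomial size.

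Given $z$ with $J(z)\le N$, let $x$ indicate its jumps. On the $m$ blocks with $\|z_b-u_b\|>r_b$, put $\beta_b=1$ and $\tau_{b,e}=0$. Elsewhere put $\beta_b=0$ and $\tau_{b,e}=|z_b(e)-u_b(e)|/r_b$. If the $\beta$ and $x$ terms in (5) vanish, then $z_{b'}(e)=z_b(e)$, and (5) is the triangle inequality. So the optimum is at most $m$.

Take an optimal solution and put $\mathcal K=\{b\ge1:\beta_b\le1/4\}$. This omits at most $4m$ blocks.

Fix $e$, and let $Y_b$ be the closed interval with center $u_b(e)$ and radius $4r_b\tau_{b,e}$. Scan $\{0\}\cup\mathcal K$ in increasing order, splitting it greedily into maximal runs whose intervals share a point. On each run let $v_b(e)$ be such a point. On omitted blocks, copy the preceding value.

If a new run starts at $b$, then $Y_b$ is disjoint from some $Y_{b'}$ of the previous run. The first term of (5) is then below $1/4$, so $\sum_{b'<i\le b}x_{i,e}>1/4$. These ranges of $i$ are disjoint for different runs. Summing over $e$ gives $J(v)\le4N$. Finally, for $b\in\mathcal K$,
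$$\|v_b-u_b\|^2\le16r_b^2\sum_e\tau_{b,e}^2\le20r_b^2.\qquad\blacksquare$$

**Lemma 4 (Sorting).** *Let $J(H)\le5N$, let $h_b=2^{-j_b}H_b$ for integers $j_b$, and suppose $\|h_b\|\le\Gamma$ on a set $\mathcal G_0$. In the ordering by $(j_b,b)$, there is a sum $f$ of at most $10\omega N$ segments with disjoint supports such that*
$$\max_b\|f_b\|\le\Gamma,\qquad\|f-h\|_{\mathcal G_0}^2\le6\cdot2^{-\omega}\Gamma^2N.$$

*Proof.* Put $G_j=\{b\in\mathcal G_0:j_b=j\}$. Write $H$ as a sum of at most $5N$ disjointly supported segments in the time ordering. A segment $w\mathbf 1_{I,e}$ contributes to $h$, on $\mathcal G_0$, the *cells* $2^{-j}w\mathbf 1_{I\cap G_j,e}$. For each segment meeting $\mathcal G_0$, choose $j^*$ maximizing $2^{-j}|I\cap G_j|$, and retain the cells with $|j-j^*|<\omega$. At most $10\omega N$ cells are retained in total.

The cell with $j=j^*+i$, $i>0$, has at most $2^i$ times as many blocks as the cell at $j^*$. Its squared norm is therefore at most $2^{-i}$ times that of the cell at $j^*$. So the discarded cells above $j^*$ have total squared norm at most $2^{1-\omega}\Gamma^2N$.

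A block in a discarded cell below $j^*$ lies in $I\cap G_j$, for some $j$, some $i\ge\omega$ and some interval $I$ with
$$|I\cap G_j|\le2^{-i}|I\cap G_{j+i}|.$$
Fix $i$ and $j$, and consider all intervals satisfying this inequality. A minimal subfamily with the same union covers each block at most twice. Hence the union contains at most $2^{1-i}|G_{j+i}|$ blocks of $G_j$. Summing over $j$ and $i\ge\omega$ gives at most $2^{2-\omega}N$ blocks, each with $\|h_b\|\le\Gamma$. The two estimates add up to the stated error.

On $\mathcal G_0$, let $f$ be the sum of the retained cells. It is obtained from $h$ by zeroing entries, so $\|f_b\|\le\Gamma$. Each cell occupies consecutive elements of $\mathcal G_0$ in the sorted ordering. At any other block, copy $f$ from the nearest preceding element of $\mathcal G_0$ in that ordering, or use $0$ if there is none. This extends the cells to disjointly supported segments. ∎

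We next need concentration that is uniform over everything the algorithm can produce. Define two classes.

- $\mathcal F$ consists of the sequences $h_b=\lambda_bH_b$ with $\lambda_b>0$, $J(H)\le5N$ and $\max_b\|h_b\|\le\Gamma$.
- $\mathcal T$ consists of the sequences $D$ with $\max_b\|D_b\|\le2M$ that, for some two orderings of the blocks, are sums of at most $\kappa N$ terms $w\mathbf 1_{I\cap I',e}$. Here $\kappa=2\Gamma^2/\gamma^2+10\omega+1$, $|w|\le\Gamma$, and $I,I'$ are intervals in the first and second ordering respectively.

**Lemma 5 (Concentration).** *For suitable $c,C_1>0$ and $L\ge C_1\log(pN)$, with probability at least $1-\exp(-cn)$, all $h\in\mathcal F$ and $D\in\mathcal T$ satisfy*
$$\sum_b\Big|\frac1L\sum_{t\in b}|\varphi(\langle X_t,h_b\rangle)|-\theta(h_b)\Big|\le\eta N,\tag{6}$$
$$\Big|\sum_b\Big\langle\frac1L\sum_{t\in b}\varphi(\langle X_t,h_b\rangle)X_t-\mu(h_b),\ D_b\Big\rangle\Big|\le\eta N,\tag{7}$$
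$$\sum_t\big(|\langle X_t,D_{b(t)}\rangle|-\eta^{-1/2}\big)_+\le2M^2\sqrt\eta\,n.\tag{8}$$

*Proof.* Put $\zeta=\eta/(16M\sqrt d)$. We first show that both classes have $\zeta$-nets of size $\exp(O(N\log(pN)))$ in the metric $\max_b\|\cdot\|_1$. It suffices to cover them by that many balls of radius $\zeta/2$.

For $\mathcal T$, specify the orderings, intervals and coordinates, and round each $w$ to a multiple of $\zeta/(\kappa N)$.

For $\mathcal F$, specify the supports and signs of the segments of $H$. Each nonzero entry of $h$ has absolute value $\lambda_b|w|\le\Gamma$, where $w$ is the value of a segment. Place the at most $6N$ numbers $\log|w|$ and $-\log\lambda_b$ on the real line. Put $\Delta=\log(6\Gamma d/\zeta)$, and shorten to $\Delta$ every longer gap between consecutive numbers.

An entry changes only if its two numbers straddle such a gap. Since $\log(\lambda_b|w|)<\Delta$, that entry has absolute value at most $\exp(-\Delta)$ both before and after the change. Now translate the numbers into $[0,6N\Delta]$ and round them to multiples of $\exp(-\Delta)$. In total each entry moves by at most $3\Gamma\exp(-\Delta)=\zeta/(2d)$. The number of possible outcomes is as claimed.

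Fix net points $h,D$, and in (6) fix a sign for each outer absolute value. Each left side is then determined by a sum of $n$ independent variables. By (2), their $L_q$ norms are at most $2M^2q$. Bernstein's inequality [8, Thm. 2.8.1] shows that such a sum differs from its mean by more than $\eta n/2$ with probability at most $2\exp(-c'n)$, where $c'>0$ depends only on $M$ and $\eta$. For large $C_1$, we may take a union bound over the nets and the $2^N$ signs.

Passing to a net point changes each summand, and its mean, by at most $4M\sqrt d\,\zeta=\eta/4$. So every deviation is at most $\eta n$, which gives (6) and (7). For (8), the inequality $(|x|-\eta^{-1/2})_+\le\sqrt\eta\,x^2/4$ bounds the mean of each summand by $M^2\sqrt\eta$. ∎

### D. Proof of linear convergence

Assume the event of Lemma 5, decrease $c$ so that $c\le\eta$, and let $z,y$ be as in Theorem 2. The rest of the argument is deterministic. Call a block *valid* if $\|u_b-z_b\|\le r_b$.

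**Lemma 6 (One round).** *In each round, all but at most $\delta N/600$ exceptional blocks have both of the following properties.*

1. *If the block is valid and kept, it is accepted.*
2. *If the block is accepted, it is valid after the round.*

*Proof.* Put $h_b=(z_b-v_b)/(6r_b)$. Valid kept blocks have $\|h_b\|\le1$. Let $\bar h_b$ be the projection of $h_b$ onto the ball of radius $\Gamma$. Since $J(z-v)\le5N$, we have $\bar h\in\mathcal F$. Write
$$\sigma_t^0=\varphi(\langle X_t,h_{b(t)}\rangle),\qquad\bar\sigma_t=\varphi(\langle X_t,\bar h_{b(t)}\rangle).$$
Then $|\sigma_t^0|\ge|\bar\sigma_t|$, and $\sigma^0_t=\bar\sigma_t$ when $\|h_{b(t)}\|\le\Gamma$. The assumption on $y$ and the bound $r_b\ge\nu/\eta$ give
$$\sum_t|\sigma_t-\sigma_t^0|\le3M\eta n.\tag{9}$$

*The test in Step 2.* Call $b$ *atypical* if
$$\frac1L\sum_{t\in b}|\sigma_t-\sigma_t^0|+\Big|\frac1L\sum_{t\in b}|\bar\sigma_t|-\theta(\bar h_b)\Big|\ge1.$$
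By (6) and (9), at most $4M\eta N\le\alpha^2N$ blocks are atypical. By (3), a typical kept block belongs to $\mathcal G$ if $\|h_b\|\le1$, and does not if $\|h_b\|>\Gamma$. So $\mathcal G_0=\{b\in\mathcal G:\|h_b\|\le\Gamma\}$ contains every typical block of $\mathcal G$.

*The gradient.* Apply Lemma 4 to $H=(z-v)/(6\rho)$ and $\mathcal G_0$. The resulting $f$ satisfies
$$\|f-\bar h\|_{\mathcal G}^2\le6\cdot2^{-\omega}\Gamma^2N+16\Gamma^2M\eta N\le\alpha^2N/4.\tag{10}$$
We claim that every $E\in\mathcal T$ supported on $\mathcal G$ satisfies
$$|\langle g-f,E\rangle|\le\alpha\sqrt N\,\|E\|+\alpha^2N.\tag{11}$$
By (9) and $|\mathcal G\setminus\mathcal G_0|\le4M\eta N$, the sum of $|\sigma_t-\bar\sigma_t|$ over times in $\mathcal G$ is at most $9M^2\eta n$. Each term is at most $2M$. Splitting $|\langle X_t,E_{b(t)}\rangle|$ at $\eta^{-1/2}$ and using (8), we get
$$\frac1L\sum_t|\sigma_t-\bar\sigma_t|\,|\langle X_t,E_{b(t)}\rangle|\le(9M^2+4M^3)\sqrt\eta\,N.$$
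Together with (7), this gives
$$\Big|\sum_b\langle g_b-\mu(\bar h_b),E_b\rangle\Big|\le5M^3\sqrt\eta\,N=\alpha^2N.$$
Now (4) and (10) imply (11).

*The fit in Step 3.* The active sets are nested, so they are intervals in one common ordering of the blocks. Also $\|D_b\|\le M+\gamma$ throughout. Hence every iterate $D$ lies in $\mathcal T$ and is supported on $\mathcal G$.

Let $\Psi(D)=2\langle g,D\rangle-\|D\|^2$. An addition raises $\Psi$ by at least $3\gamma^2$, and a deletion lowers it by at most $\gamma^2$. Deletions never outnumber additions, so $\Psi(D)\ge i\gamma^2$ after $i$ moves. On the other hand, with $x=\|D\|/\sqrt N$, inequality (11) gives
$$\Psi(D)/N\le2(\Gamma+1)x+2-x^2\le2\Gamma^2.$$
The limit on moves is therefore never exceeded, and Step 3 ends because no move is available. Since $\Psi(D)\ge0$, we also have $x\le3\Gamma$. It follows that $|\mathcal G\setminus\mathcal A|\le9\Gamma^2N/M^2\le\alpha^2N$.

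On the final set $\mathcal A$, the sequence $D$ is the sum of the listed atoms. As no deletion is available, $\langle g-D,D\rangle_{\mathcal A}\ge0$.

Write $f=\sum_ic_iA_i$ with $c_i\ge0$ and at most $10\omega N$ disjointly supported atoms. Cauchy–Schwarz gives $\sum c_i\le2\sqrt{10\omega N}\,\|f\|/\gamma$. As no addition is available,
$$\langle g-D,f\rangle_{\mathcal A}\le2\gamma^2\sum_ic_i\le4\gamma\sqrt{10\omega}\,\Gamma N\le\alpha^2N.$$
Let $E$ equal $f-D$ on $\mathcal A$ and $0$ elsewhere. Then $E\in\mathcal T$, and (11) gives
$$\|E\|^2=\langle g-D,E\rangle-\langle g-f,E\rangle\le2\alpha^2N+\alpha\sqrt N\,\|E\|.$$
Thus $\|E\|\le2\alpha\sqrt N$. By (10), $\|D-h\|_{\mathcal A\cap\mathcal G_0}\le\frac52\alpha\sqrt N$. So at most $3600\alpha^2N$ blocks of $\mathcal A\cap\mathcal G_0$ have $\|D_b-h_b\|>1/24$.

*Conclusion.* Declare these blocks exceptional, along with the atypical blocks and those of $\mathcal G\setminus\mathcal A$. Their number is at most $3602\alpha^2N\le\delta N/600$.

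Every other block of $\mathcal G$ lies in $\mathcal A\cap\mathcal G_0$ and has $\|D_b-h_b\|\le1/24$. It is accepted, and its new center lies within $r_b/4+\rho/4\le r_b/2$ of $z_b$. Both properties follow, since $\mathcal G$ contains all accepted blocks and all typical, valid, kept blocks. ∎

*Proof of Theorem 2.* Let $\ell_b$ be the least integer $\ell\ge0$ with $\|u_b-z_b\|\le2^\ell r_b$, and define the potential
$$\phi_b=j_b+10\ell_b.$$
Call a block *settled* if $\phi_b=0$. Its center is then within $\rho$ of $z_b$.

Consider a round that starts with $m$ invalid blocks and has $m'$ exceptional blocks. Let $\Delta_b$ be the change in $\phi_b$, plus $1$ if $b$ is unsettled afterwards. Nonexceptional blocks fall into three cases.

- *Invalid.* If the block is accepted, $\ell_b$ drops to $0$ and $j_b$ does not rise. Otherwise $j_b$ rises by one and $\ell_b$ drops by one. Either way, $\Delta_b\le-8$.
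- *Valid and kept.* The block is accepted and stays valid. Either $j_b$ drops by one or the block is settled, so $\Delta_b\le0$.
- *Valid and not kept.* Here $\Delta_b\le2$. By Lemma 3, there are at most $4m$ such blocks.

Now take an exceptional block. If it is not accepted, then $\Delta_b\le2$. If it is accepted, its center moves by at most $(5+6(\Gamma+1)+1)r_b=5196r_b$, and its radius shrinks by a factor of at most two. Then $\ell_b$ rises by at most $14$, and $\Delta_b\le141$. Altogether,
$$\sum_b\Delta_b\le-8(m-m')+8m+141m'\le\delta N/4.$$

The total potential starts at $NB$ and is never negative. So the number of pairs (round, block) in which the block ends unsettled is at most
$$NB+Q\delta N/4\le Q\delta N/2.$$
All but $\delta N$ blocks are therefore settled after more than half of the rounds. For such a block, any settled center qualifies as $\hat z_b$, and any qualifying center lies within $2\rho$ of a settled one. Hence $\|\hat z_b-z_b\|\le3\rho=3\nu/\eta$, and we take $C_1\ge3/\eta$.

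Finally, the radii and the entries of the centers are multiples of $\rho/(2d)$ of size at most $2^{O(Q)}\rho$. The linear programs thus have polynomial bit size. Step 3 makes $O(N)$ moves, each a search over $O(dN^2)$ atoms. ∎

### E. Proof of the tracking guarantee

Theorem 2 recovers most of a window, but it may miss the present. We close in on the present by halving the window.

*Proof of Theorem 1.* Use Theorem 2 with $\delta=1/4$. Choose $L=\Theta(\log p)$ such that $L\ge C_1\log(4dp)$ and $\sum_{N\ge1}\exp(-cNL)\le p^{-10}$. Choose $C\ge2/c$ with $C\log p\ge8L/c$.

If $q_T=0$, then (1) implies, for every $n\le T$,
$$\sum_{T-n<t\le T}k_t\le\frac{cn}{8L},\qquad\sum_{T-n<t\le T}o_t\le\frac{cn}2.\tag{12}$$
If $T<L$, no change has occurred and we output $0$.

Otherwise let $N_0$ be the largest power of two not exceeding $\min\{T/L,4d\}$. We run stages $N=N_0,N_0/2,\dots,1$, where stage $N$ uses the window of the last $NL$ times. With probability at least $1-p^{-10}$, the event of Theorem 2 holds for all these windows.

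Write $Z_t=z(W_t)$. The algorithm maintains a vector $w\in[-dR,dR]^d$ and a number $\nu$, initially
$$w=0,\qquad\nu=\varepsilon(2C_1d)^{-1-\log_2N_0}.$$
At stage $N$ it runs the window algorithm on the answers $y_t-\langle X_t,w\rangle$, with norm bound $2d^2R$ and noise level $\nu$. It adds the coordinatewise median of $\hat z_1,\dots,\hat z_N$ to $w$, clips the entries to $[-dR,dR]$, and multiplies $\nu$ by $2C_1d$.

We claim that before stage $N$ there is a set $S$ of at most $N/2$ coordinates with the following property:

> For $e\notin S$, the value $Z_t(e)$ is constant on the window, and $|w(e)-Z_T(e)|\le\nu/d$.

The algorithm does not need to know $S$.

At the first stage, if $N_0\ge2d$, let $S$ contain every coordinate. Otherwise $T<2N_0L$. By (12), at most $cT/(4L)\le N_0/2$ coordinates have ever been nonzero, and we let $S$ consist of these.

Suppose the claim holds before stage $N$. Let $z_b$ equal $Z_t-w$ on $S$ and $0$ elsewhere, where $t$ is the first time in block $b$. By (12), $J(z)\le|S|+N/4\le N$. At a true answer in a block without changes,
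$$|y_t-\langle X_t,w\rangle-\langle X_t,z_{b(t)}\rangle|\le\nu.$$
By (12) again, at most $cNL/8+cNL/2\le cNL$ times are not of this kind. Theorem 2 therefore applies, and at least three quarters of the $\hat z_b$ are within $C_1\nu$ of $z_b$.

If $Z_t(e)$ is constant on the window, then so is $z_b(e)$, and the median is within $C_1\nu$ of it. The updated $w(e)$ is thus within $C_1\nu+\nu/d\le2C_1\nu$ of $Z_T(e)$. Clipping does not increase this error, because $|Z_T(e)|\le dR$. By (12), at most $N/4$ coordinates are not constant on the window. Taking them as the new $S$ proves the claim for the next stage.

After stage $N=1$, the set $S$ is empty and every coordinate has error at most $\varepsilon/d\le\varepsilon/2$. We output $-2w(ij)$ as the weight of the pair $ij$. There are $O(\log p)$ stages, each with $O(\log(R/\varepsilon)+\log^2p)$ rounds, and only the last $O(p^2\log p)$ observations are used. ∎

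## III. Optimality

The constants above are far too large for practical use, and we report no experiments. We show instead that the order of the guarantee cannot be improved, even for unweighted graphs.

**Proposition 7.** *Let $p\ge4$, $K\ge2$ and $F\ge0$. There is a random evolution of unweighted graphs, with at most $K$ changes and $F$ false answers, on which every tracker misidentifies the current graph during $\Omega(K\log p+F)$ steps in expectation. This holds even if the tracker chooses its cuts adaptively and has unlimited computing power.*

*Proof.* Put $\ell=\lfloor\log_2\binom p2\rfloor-1$. Use $\lfloor K/2\rfloor$ epochs of $\ell$ steps. In each epoch the graph is a single uniformly random edge, independent of the earlier epochs, and all answers are true.

Condition on the earlier epochs and on the tracker's randomness. At any step, its output is then a function of at most $\ell$ answers in $\{0,1\}$. It is correct with probability at most $2^\ell/\binom p2\le1/2$. This gives $\Omega(K\log p)$ mistakes.

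Alternatively, insert one random edge and answer $0$ for $F$ steps. This gives at least $F/2$ mistakes in expectation. Use whichever construction gives more. ∎

This is optimality in the worst case over evolutions. We do not claim that (1) gives the shortest possible delay for every pattern of changes.

## IV. Related work and discussion

Learning graphs from uniformly random cuts was studied in [2], [3]. The closest work is [1], whose descent method builds on [9]. When all $s$ changes happen at time $1$, Theorem 1 gives the $O(s\log p)$ sample bound of [1], with a larger polynomial running time. For a fixed sparse signal and Gaussian measurements, tolerance of a constant fraction of false answers is known [10]. Approximate projections onto signal models were developed in [11]. Lemma 3 is such a projection, with the added freedom to discard blocks.

Recursive dynamic compressive sensing [12], surveyed in [13], gives each snapshot its own batch of measurements. Its guarantees typically require enough measurements to recover the first snapshot by itself, which [13] identifies as a key limitation. Here a snapshot may receive one measurement, and the first is treated like any other.

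Change-point methods for high-dimensional regression [14], [15], including recent online methods based on restarts [16], rely on sufficiently long stretches without change. Online tracking [17], [18] allows a change at every step, but bounds cumulative loss in terms that grow with the size of the changes. Algorithms on evolving graphs [19] maintain approximate solutions under random changes. To our knowledge, none of these gives exact recovery at a cost of $O(\log p)$ sign measurements per change, independent of both timing and magnitude.

Condition (12), which constrains every suffix of the past, parallels the decoding condition for tree codes [20]. In those terms, Theorem 1 says that random cuts encode the stream of edge updates causally, that this encoding tolerates a constant rate of errors, and that its current state can be decoded in polynomial time.

Two questions remain open. Our stable guarantee, Theorem 2, is retrospective, and the halving argument amplifies noise. We do not know whether real-time error $O(\nu)$ is achievable at the same rate against an adversary who cannot see future cuts. We also do not know whether structured changes, such as rewriting all the edges at a hub, can be tracked efficiently at less than $\log p$ cuts per edge.

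## References

[1] C. Hegde, "Learning sparse graphs via sub-gradient descent."

[2] P. Stobbe and A. Krause, "Learning Fourier sparse set functions," in *Proc. AISTATS*, 2012.

[3] S. Negahban and D. Shah, "Learning sparse Boolean polynomials," in *Proc. Allerton Conf.*, 2012.

[4] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[5] R. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[6] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.

[7] P. Zhao and B. Yu, "Stagewise Lasso," *J. Machine Learning Research*, vol. 8, 2007.

[8] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[9] S. Foucart and G. Lecué, "An IHT algorithm for sparse recovery from subexponential measurements," *IEEE Signal Processing Letters*, vol. 24, 2017.

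[10] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," in *Proc. SOSA*, 2019.

[11] C. Hegde, P. Indyk, and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

[12] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[13] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," arXiv:1602.04518, 2016.

[14] A. Rinaldo, D. Wang, Q. Wen, R. Willett, and Y. Yu, "Localizing changes in high-dimensional regression models," in *Proc. AISTATS*, 2021.

[15] F. Gao and T. Wang, "Sparse change detection in high-dimensional linear regression," arXiv:2208.06326, 2022.

[16] Z. Zhou and N. Lin, "Adaptive iterative hard thresholding for online high-dimensional quantile regression," arXiv:2606.28652, 2026.

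[17] M. Herbster and M. Warmuth, "Tracking the best linear predictor," *J. Machine Learning Research*, vol. 1, 2001.

[18] E. Hall and R. Willett, "Dynamical models and tracking regret in online convex programming," arXiv:1301.1254, 2013.

[19] A. Anagnostopoulos, R. Kumar, M. Mahdian, E. Upfal, and F. Vandin, "Algorithms on evolving graphs," in *Proc. ITCS*, 2012.

[20] L. Schulman, "Coding for interactive communication," *IEEE Trans. Inform. Theory*, vol. 42, 1996.
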